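# THE BEST UNIFORM CONVERGENCE EXPONENT FOR TRIANGULATION ESTIMATORS OF AN ANALYTIC FRONTIER

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – The rolling-ball method estimates the frontier of a Poisson cloud of intensity $\nu$ in $\mathbb R^d$ by a polyhedral surface whose vertices are data points. It converges pointwise at rate $\nu^{-2/(d+1)}$. We determine the best exponent that any surface of this kind can achieve in the uniform metric. If the frontier is real-analytic and its Gaussian curvature is not identically zero, the least possible error over an interior patch is $\nu^{-2/(d+1)+o(1)}$. This holds in every dimension, even if the surface is chosen with knowledge of the frontier and may intersect itself. If the largest rank of the Hessian is $k\ge1$, the exponent on small patches about points of that rank is $2/(k+2)$. The difficult frontiers are saddles, and we show by example that for $d\ge5$ the bound cannot be obtained by counting vertices. For frontiers with a point where the principal curvatures are nonzero and all but at most one have the same sign, and through which the frontier contains no line segment, we remove the $o(1)$ from the lower bound.

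*MSC:* primary 62G05; secondary 60D05, 41A25

*Keywords:* Alpha-shape; Curvature; Frontier; Lower bound; Saddle surface; Saturation; Triangulation

## 1. Introduction

The rolling-ball estimator of Hall, Park and Turlach [12] extends the convex hull to frontiers that are neither convex nor concave. Those authors regard it as one rule for deciding what to remove from a triangulation of the data. They show that its pointwise error is $O_p(\nu^{-2/(d+1)})$ when the frontier has a Lipschitz gradient. However, a point cloud has a great many triangulations, and one might hope that for a very smooth frontier a better choice would give a faster rate. In this paper we show that, for uniform error and an analytic frontier of nonzero curvature, no choice improves the exponent.

For a convex or concave frontier the reason is simple. A face that stays within $\varepsilon$ of the frontier has diameter $O(\varepsilon^{1/2})$, so vertices are needed everywhere at that spacing. On a saddle an accurate face may be long and thin, and there are many directions in which it may lie. When $d\ge4$, moreover, a surface can have far more faces than vertices. These effects can be exploited. We construct a surface in $\mathbb R^5$ that approximates a nondegenerate quadric within $O(\varepsilon)$ using $O(\varepsilon^{-3/2})$ vertices, where a convex quadric requires order $\varepsilon^{-2}$.

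We show that random data cannot be used in this way. Every accurate surface has many vertices crowded into a single convex set of small volume, and a Poisson cloud contains no such set.

Minimax lower bounds for frontier estimation are given by Korostelev and Tsybakov [15], Härdle, Park and Tsybakov [13], and Aamari, Aaron and Levrard [1]. They concern the worst frontier in a smoothness class and do not settle our question, since for very smooth frontiers polynomial methods have exponents close to 1; see [11,15]. The rolling-ball surface is a version of the alpha-shape of Edelsbrunner, Kirkpatrick and Seidel [8]. The rate $(\log\nu/\nu)^{2/(d+1)}$ in the uniform metric appears in work of Bárány [3] on convex hulls, and of Rodríguez Casal [17] on $r$-convex hulls.

The closest results for saddles come from approximation theory. Pottmann et al. [16], Atariah, Rote and Wintraecken [2], and Burlacu, Hager and Hildebrand [6] study the number of triangles needed in $\mathbb R^3$, and Clarkson [7] treats the number of simplices in any dimension. For $d=3$ such counts give our exponent for embedded surfaces. In higher dimensions they do not, because a sample limits the supply of vertices rather than of simplices.

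Section 2 defines the class of estimators and gives the example. Section 3 describes the algorithms behind our upper and lower bounds. Results are stated in Section 4 and proved in the appendix.

## 2. Methodology

### 2.1. Data surfaces

Put $m=d-1$, and write points of $\mathbb R^d$ as $(x,y)$ with $x\in\mathbb R^m$. The frontier $\mathcal F$ is the graph of a function $g$ on a compact convex set $D$, and the data $\mathcal X$ lie below it. A *face* is the convex hull of $d$ data points, and a *ridge* is that of $d-1$. With probability 1 the projections of the data to $\mathbb R^m$ are in general position, meaning that any $m+1$ of them are affinely independent.

Let $U\subset D$ be an open ball. A *data surface over $U$* is a set of faces such that almost every vertical line through $U$ meets an odd number of them. Its *error* is the supremum of $|y-g(x)|$ over points $(x,y)$ of its faces with $x\in U$. We write $\Delta_\nu(U)$ for the least error of a data surface over $U$, and put $\Delta_\nu(U)=\infty$ if there is none.

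Every piecewise linear interpolant of data points whose domain contains $U$ is a data surface. Suppose next that simplices are removed from any triangulation of the cloud, and that the interior of what remains contains a lowered copy of the frontier over $U$. Then the boundary faces above that copy form a data surface. The rolling-ball rule corresponds to removing the Delaunay simplices whose circumradius exceeds the ball's radius. Folds and self-intersections are also permitted.

We shall use the following consequence of the definition. *A ridge whose projection meets $U$ belongs to an even number of faces of the surface.* Indeed, distinct ridges project into distinct hyperplanes, and the parity must not change when one of them is crossed.

### 2.2. A saddle with few vertices

Of order $\nu\varepsilon$ data lie within $\varepsilon$ of $\mathcal F$. If accuracy $\varepsilon$ always required order $\varepsilon^{-m/2}$ vertices, the bound $\varepsilon\ge c\nu^{-2/(d+1)}$ would follow. That premise is false.

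Take $x=(a,b)\in\mathbb R^p\times\mathbb R^q$, where $p\ge q\ge2$, and let $g(x)=|a|^2-|b|^2$. Inscribe a simplicial polytope in the unit sphere of $\mathbb R^p$, with $O(\varepsilon^{-(p-1)/2})$ vertices and facets of diameter $O(\varepsilon^{1/2})$. The convex hull of a generic $\varepsilon^{1/2}$-net will do. Do the same in $\mathbb R^q$. The convex hull $\mathcal P$ of the two polytopes is simplicial, each facet being the join of a facet of each.

Use as vertices the points $i\varepsilon u$, where $u$ is a vertex of $\mathcal P$ and $0\le i\le C/\varepsilon$. Triangulate $\varepsilon\mathcal P$ by coning from the origin. Between consecutive dilates of a facet lies a frustum, which is projectively equivalent to a prism. Triangulate the frusta by the staircase rule, using one ordering of the vertices of $\mathcal P$. For suitable $C$ the resulting triangulation covers any given ball.

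Each edge joins points $su$ and $tu'$, where $|s-t|\le\varepsilon$ and $u,u'$ share a facet. If $u,u'$ lie in the same factor, then $|g(su-tu')|=|su-tu'|^2=O(\varepsilon)$. Otherwise $|g(su-tu')|=|s^2-t^2|=O(\varepsilon)$. For convex weights $t_i$,
$$\sum_i t_i\,g(v_i)-g\Big(\sum_i t_iv_i\Big)=\sum_{i<j}t_it_j\,g(v_i-v_j).$$
Hence linear interpolation has error $O(\varepsilon)$, with only $O(\varepsilon^{-(p+1)/2})$ vertices. The use of orthogonal spheres recalls Lenz's configuration for unit distances; see [9].

When $p=q=2$, counting vertices therefore cannot exclude an error of order $\nu^{-2/5}$. We shall see that the true exponent is $1/3$.

## 3. Algorithms

### 3.1. Building an accurate surface

Suppose the Hessian of $g$ has constant rank $k$ near an interior point $x_0$ of $D$. By the rank theorem there are local coordinates $x=\Psi(s,t)$, with $s\in\mathbb R^k$, in which $\nabla g$ depends only on $s$. If $k=m$, take $\Psi$ to be the identity.

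Triangulate a rectangular grid that has spacing $h$ in $s$ and a small fixed spacing in $t$. Centre at each grid point a box with half the side lengths of a grid cell. Choose a data point that lies over the $\Psi$-image of that box and within $h^2$ of $\mathcal F$. Join the chosen points as the grid points are joined. This will give error $O(h^2)$ when $\nu h^{k+2}$ is a large multiple of $\log\nu$.

### 3.2. Finding crowded vertices

Now suppose we are given a surface with error $h^2$. We measure the size of a face or ridge by projecting it to $\mathbb R^{m-1}$, thickening it by $h$, and taking the volume.

Start at a largest face, and collect all faces that can be reached across ridges of nearly the same size. If many vertices are collected, we have found a crowded convex set. If not, the collected faces can be exchanged, without altering their boundary, for faces that are either much smaller or far from the centre of the patch. We discard the latter and repeat.

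The new faces are less accurate than the old, but the loss is only a small power of the reduction in size, so the total loss is controlled. The surface can never disappear, because the parity of crossings at the centre is preserved. The algorithm must therefore end by finding a crowded set. Reducing a cycle from its largest simplex downwards is an idea familiar from the contractibility of Rips complexes; see [5].

## 4. Theoretical properties

Throughout, $d\ge2$ and $\mathcal X$ is Poisson with intensity $\nu\lambda$, where $\nu\to\infty$. We assume that:

> $D$ is compact and convex with nonempty interior; $g$ is real-analytic on a neighbourhood of $D$ and is not affine on $D$; and $\lambda$ is bounded, has compact support in $\{x\in D,\ y\le g(x)\}$, and is bounded away from 0 on a layer of fixed thickness below $\mathcal F$. (4.1)

Let $H_x$ be the Hessian of $g$ at $x$, and let $k\ge1$ be its largest rank on $D$. This rank is attained on a dense open set. It equals $d-1$ exactly when the Gaussian curvature is not identically zero.

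THEOREM 4.1. – *Assume* (4.1).

(a) *For every open ball $U\subset D$ and all $\delta,B>0$,*
$$P\{\Delta_\nu(U)\le\nu^{-2/(k+2)-\delta}\}=O(\nu^{-B}).$$

(b) *Suppose either that $k=d-1$ and the closure of $U$ is interior to $D$, or that $U$ is a sufficiently small ball about an interior point where the rank is $k$. Then $\Delta_\nu(U)=O_p\{(\log\nu/\nu)^{2/(k+2)}\}$. Consequently $\log\Delta_\nu(U)/\log\nu\to-2/(k+2)$ in probability.*

Part (a) places no restriction on the number, size or shape of the faces, or on the signs of the curvatures. In particular it applies to the quadrics of Section 2.2. It follows from a deterministic result.

THEOREM 4.2. – *Let $g$ and $D$ be as in* (4.1). *Fix an open ball $U\subset D$, an integer $N\ge m+2$, and $\delta>0$. The following holds for all sufficiently small $\varepsilon$.*

*Suppose finitely many $m$-simplices in $D$, with vertices in general position, cover almost every point of $U$ an odd number of times. Suppose that on each of them $g$ is within $\varepsilon$ of an affine function. Then some $N$ of the vertices have a convex hull of $m$-volume at most $\varepsilon^{k/2-\delta}$, on which $g$ is within $\varepsilon^{1-\delta}$ of an affine function.*

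For a large class of frontiers, the rate $\nu^{-2/(d+1)}$ cannot be improved by any unbounded factor.

THEOREM 4.3. – *In addition to* (4.1), *suppose that at some $x_0\in U$ the Hessian is nonsingular and has at most one positive, or at most one negative, eigenvalue. Then there is $c>0$ such that, with probability tending to* 1, *every data surface over $U$ whose faces have diameter at most $1/\log\nu$ has error at least $c\nu^{-2/(d+1)}$.*

*If $\mathcal F$ contains no line segment through $(x_0,g(x_0))$, the restriction on diameters is unnecessary.*

Every nonsingular Hessian satisfies the eigenvalue condition when $d\le4$. In any dimension the condition holds for the Cobb–Douglas frontier $g=\prod x_i^{a_i}$ on the positive orthant, with $a_i>0$ and $\sum a_i\ne1$, since its Hessian is congruent to $aa^{\mathsf T}-\operatorname{diag}(a)$.

These results concern uniform error. They make no claim about error at a single prescribed point, or about estimators obtained by smoothing a data surface. We do not know whether the loss $\nu^{-\delta}$ can be replaced by a constant when there are at least two curvatures of each sign.

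## Appendix A

Below, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $\nu$, $h$ or the surface. We write $[S]$ for the convex hull of $S$.

### A.1. Flatness

Let $D^+$ be a compact convex neighbourhood of $D$, inside the domain where $g$ is analytic. Let $\mathcal V$ be the linear span of $1$, the coordinates, $g$, and the first partial derivatives of $g$. The next inequality is of a known type; see Roytwarf and Yomdin [18]. We include a proof.

LEMMA A.1. – *If $f\in\mathcal V$, and $I=[x,x+y]\subset J\subset D^+$ are segments with common endpoint $x$, then*
$$|Df_x(y)|+|D^2f_x(y,y)|\le C\sup_I|f|,\qquad \sup_J|f|\le C(|J|/|I|)^C\sup_I|f|.$$

*Proof.* Take $f$ in the unit sphere of $\mathcal V$, and let $e$ be a unit vector. Put $\theta=(f,x,e)$ and $F(\theta,t)=f(x+te)=\sum c_j(\theta)t^j$.

Rings of analytic germs are Noetherian. So at any $\theta_0$, the germs of all the $c_j$ lie in the ideal generated by some $c_0,\dots,c_n$. The germ of $F$ at $(\theta_0,0)$ then lies in $(c_0,\dots,c_n,t^l)$ for every $l$. By Krull's intersection theorem it lies in $(c_0,\dots,c_n)$. Cauchy's estimates and compactness now give a single $n\ge2$ with
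$$|c_j|\le C^{j+1}\max_{i\le n}|c_i|\qquad\text{for all }j\text{ and }\theta.$$

For small $\ell$ it follows that $\sum_{j>n}|c_j|\ell^j\le C\ell\max_{i\le n}|c_i|\ell^i$. All norms on polynomials of degree $n$ are equivalent. Hence, for $\ell\le\ell_0$, the suprema of $|F|$ on $[0,\ell]$ and on $[-\ell,0]$ are both comparable to $\max_{i\le n}|c_i|\ell^i$.

This proves both claims for segments of length at most $\ell_0$. For longer segments, apply the first claim to an initial piece, and obtain the second by passing through boundedly many adjacent pieces of length $\ell_0$. ∎

Given $h>0$ and a finite set $S\subset D$, define
$$\omega(S)=h^2+\inf_{L\text{ affine}}\ \sup_{[S]}|g-L|.$$
Apply Lemma A.1 to $g-L$ along $y$, $z$ and $(y+z)/2$, where $x,x+y,x+z\in[S]$. Polarising and taking differences, we obtain
$$|H_x(y,z)|\le C\omega(S)\qquad\text{for }x\in[S]\text{ and }y,z\in[S]-[S].\tag{A.1}$$

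If the $k$th singular value of $H_x$ is at least $c$ at some $x\in[S]$, then
$$\operatorname{vol}[S]\le C\omega(S)^{k/2}.\tag{A.2}$$
To see this, suppose the volume is positive. Let the positive definite matrix $R$ map the unit ball to the John ellipsoid of $[S]-[S]$. By (A.1), $\|RH_xR\|\le C\omega(S)$. Taking $k$th exterior powers in $H_x=R^{-1}(RH_xR)R^{-1}$ shows that the $k$ smallest eigenvalues of $R$ have product at most $C\omega(S)^{k/2}$. The other eigenvalues are bounded.

Finally, let $U'$ be a ball whose closure lies in $U$. By Lemma A.1:

> if a data surface over $U$ has error at most $\varepsilon$, then every face whose projection meets $U'$ lies entirely within vertical distance $C\varepsilon$ of $\mathcal F$. (A.3)

### A.2. Proof of Theorem 4.1

(a) We assume Theorem 4.2, which is proved in Section A.3. Suppose a surface has error at most $\varepsilon=\nu^{-2/(k+2)-\delta}$. Keep the faces whose projections meet $U'$, use (A.3), and apply Theorem 4.2 on $U'$ with a small exponent $\delta'$. For any fixed $N$ and large $\nu$, we find $N$ data points whose convex hull in $\mathbb R^d$ has volume at most
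$$C\varepsilon^{1+k/2-2\delta'}\le\nu^{-1-\delta}.$$

Among these points choose $d+1$ that span a simplex of largest volume. The others have barycentric coordinates in $[-1,1]$. They therefore lie in a set, determined by the chosen points, of volume at most $C\nu^{-1-\delta}$. By the Mecke formula, the expected number of such configurations is at most
$$(C\nu)^{d+1}(C\nu^{-\delta})^{N-d-1}.$$
This is $O(\nu^{-B})$ if $N$ is large.

(b) Use the construction of Section 3.1, with $\nu h^{k+2}=C\log\nu$. If $k=m$, let the grid cover a neighbourhood of $U$. A union bound shows that the required data points exist with probability tending to 1. The piecewise linear map from the grid to their projections is as close as we please to $\Psi$. It therefore has odd degree over $U$, and we obtain a data surface. When $k=m$ its faces have diameter $O(h)$, so its error is $O(h^2)$.

When $k<m$ we use the classical fact that level sets of the gradient are flat; see [14]. Indeed, write $\nabla g=u(s)$. The differential of $g-x\cdot\nabla g$ is $-x\cdot du$, so this function equals some $w(s)$. Each level set then satisfies the $k$ independent linear equations $x\cdot\partial_iu+\partial_iw=0$, and is open in the affine subspace they define. By analyticity, $\nabla g$ is constant on the intersection of that subspace with $D$.

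Each projected face lies within $Ch$ of one such convex set. On the face, $g$ is therefore within $Ch^2$ of an affine function, and the error is again $O(h^2)$. ∎

### A.3. Proof of Theorem 4.2

Put $h=\varepsilon^{1/2}$, and rescale so that $\operatorname{diam}D\le1$. Choose a closed ball $U_0\subset U$, with centre $x_0$ and radius $r_0$, on which the $k$th singular value of $H_x$ is at least $c$. After rotating the axes and shrinking $U_0$, we may suppose that $|H_x(e_m,e_m)|\ge c$ there. Let $\pi:\mathbb R^m\to\mathbb R^{m-1}$ delete the last coordinate. Then
$$|z|\le C\{|\pi z|+|H_x(z,z)|^{1/2}\}\qquad\text{for }x\in U_0,\ z\in\mathbb R^m.\tag{A.4}$$

The *vectors of* a nonempty finite set $S\subset D$ are the following elements of $\mathbb R^m$:
$$\hat v=(1,\pi v)\quad(v\in S),\qquad f_i=(0,he_i)\quad(1\le i\le m-1).$$
The *determinants of $S$* are the absolute determinants of $m$ of these vectors. Let $\Phi(S)$ be the largest of them. Then $\Phi$ increases with $S$, and $h^{m-1}\le\Phi\le1$.

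Our first lemma says that two flat sets with a large common part have a flat union.

LEMMA A.2. – *Suppose $[S]$ and $[S']$ meet $U_0$, that $\emptyset\ne\tau\subset S\cap S'$, and that $\Phi(S),\Phi(S')\le K\Phi(\tau)$, where $K\ge2$. Put $\omega=\omega(S)+\omega(S')$. If $K\omega^{1/2}$ is smaller than a suitable constant, then*
$$\Phi(S\cup S')\le K^C\Phi(\tau),\qquad\omega(S\cup S')\le K^C\omega.$$

*Proof.* Take a basis that attains $\Phi(\tau)$. It consists of some of the $f_i$ and the vectors $\hat w$ for $w$ in a nonempty set $\tau_0\subset\tau$. By Cramer's rule, all vectors of $S\cup S'$ have coordinates of modulus at most $K$ in this basis. This gives the first claim.

For $v\in S\cup S'$, let $\alpha_w$ be the coordinate of $\hat v$ on $\hat w$, so that $\sum\alpha_w=1$. Let $o$ be the average of $\tau_0$, and put $T=[\tau_0]-o$. Write $v=o+y_v+z_v$, where
$$y_v=\sum\alpha_w(w-o),\qquad z_v=\sum\alpha_w(v-w).$$
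Since $\sum(w-o)=0$, we have $\pm y_v\in2mKT$. Also $|\pi z_v|\le mKh$. Apply (A.1) and (A.4) to whichever of $S,S'$ contains $v$, at a point of its hull in $U_0$. This gives $|z_v|\le CK\omega^{1/2}$.

Let $\theta=1/(8mK)$ and $y\in T/2$. Then
$$o+y+\theta z_v=\theta v+(1-\theta)\Big(o+\frac{y-\theta y_v}{1-\theta}\Big)\in[\tau_0\cup\{v\}].$$
So the mixed difference of $g$ over the parallelogram with corners $o$, $o+y$, $o+\theta z_v$, $o+y+\theta z_v$ has modulus at most $4\omega$. Taylor's formula gives
$$|\{\nabla g(o+y)-\nabla g(o)\}\cdot z_v|\le CK\omega\qquad(y\in T/2).\tag{A.5}$$

Any point of $[S\cup S']$ has the form $o+y+z$, where $y\in2mKT$ and $z$ is a convex combination of the $z_v$. As $z$ is small, $o+y\in D^+$. The function
$$f(x)=g(x)-g(o)-\nabla g(o)\cdot(x-o)+\{\nabla g(x)-\nabla g(o)\}\cdot z$$
belongs to $\mathcal V$. By (A.5) and the first part of Lemma A.1, $|f|\le CK\omega$ on $o+T/2$. By the second part, $|f(o+y)|\le K^C\omega$. Finally,
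$$g(o+y+z)-g(o)-\nabla g(o)\cdot(y+z)=f(o+y)+O(|z|^2),$$
which proves the second claim. ∎

From now on, simplices are sets of vertices, and chains have coefficients modulo 2. The next lemma supplies the exchange in Section 3.2. Without the convex set $E$, it is essentially the vanishing part of Folkman's theorem on geometric lattices [10].

LEMMA A.3. – *Let $p$ map a finite set $A$ to a spanning subset of an affine space of dimension $j<m$. Let $E$ be a compact convex subset of that space, possibly empty. Call $\tau\subset A$ inessential if $p(\tau)$ does not span the space, or if $[p(\tau)]$ misses $E$.*

*If $Z_0$ is an $m$-chain on $A$ whose boundary consists of inessential simplices, then $\partial Z_0=\partial Z_1$ for some $m$-chain $Z_1$ of inessential simplices.*

*Proof.* Let $G$ be an affine subspace spanned by points of $p(A)$, and put $a=\dim G$. Let $\mathcal C(G)$ be the chain complex of the full simplex on $p^{-1}(G)$, relative to the subcomplex $\mathcal L$ of those $\tau$ for which $[p(\tau)]$ misses $E$.

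We first show that $\mathcal C(G)$ has no homology above degree $a$. If $E\cap G$ is empty, the complex is zero. Otherwise identify $G$ with $\mathbb R^a$. By the separation theorem, $\mathcal L$ is the nerve of the open convex cones
$$\Big\{u:\ u\cdot p(v)>\max_{x\in E\cap G}u\cdot x\Big\}\subset\mathbb R^a\setminus\{0\}.$$
By the nerve theorem it is homotopy equivalent to an open subset of $S^{a-1}$, possibly empty. Its reduced homology thus vanishes in degrees at least $a$, as required.

Let $\mathcal E(G)$ be the quotient of $\mathcal C(G)$ by the simplices that do not span $G$. We claim that it too has no homology above degree $a$. Filter the kernel of $\mathcal C(G)\to\mathcal E(G)$ by the dimension of the span. The successive quotients are direct sums of complexes $\mathcal E(G')$ with $\dim G'<a$. By induction the kernel has no homology above degree $a-1$, and the long exact sequence proves the claim.

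Now take $G$ to be the whole space. The chain $Z_0$ is a cycle in $\mathcal E(G)$, and $m>j$. Hence $Z_0=\partial W+Z_1$, where $Z_1$ is inessential. ∎

**The invariants.** Fix $\eta\in(0,1/(m+1))$, small in relation to $\delta$. Define the increasing function
$$r(t)=r_0\Big(1-\frac{\log t}{2m\log h}\Big),$$
which maps $[h^m,1]$ onto $[r_0/2,r_0]$. We maintain an $m$-chain $Z$, on the given vertices, with the following properties.

1. Each $\sigma\in Z$ has $[\sigma]\cap U_0\ne\emptyset$ and $\omega(\sigma)\le2h^2\Phi(\sigma)^{-\eta}$.
2. Each ridge $\rho\in\partial Z$ has $\operatorname{dist}(x_0,[\rho])\ge r(\Phi(\rho))$.
3. $Z$ covers almost every point within $r_0/2$ of $x_0$ an odd number of times.

Initially, let $Z$ consist of the given simplices that meet $U_0$. Properties 1 and 3 are clear, and property 2 follows from the parity remark in Section 2.1.

**Clusters.** Let $\sigma_0\in Z$ maximise $\Phi$, and put $\phi=\Phi(\sigma_0)$. For $K\ge2$, the *$K$-cluster* consists of the simplices of $Z$ that can be reached from $\sigma_0$ by crossing common ridges $\rho$ with $\Phi(\rho)\ge\phi/K$. Its simplices satisfy $\phi/K\le\Phi\le\phi$, and so $\omega\le2Kh^2\phi^{-\eta}$.

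Explore the cluster one simplex at a time. Each step adds at most one vertex. Whenever a vertex is added, apply Lemma A.2 to the vertices found so far, the new simplex, and the ridge just crossed. It follows that any vertex set $A$ obtained in this way, with $|A|\le N$, satisfies
$$\Phi(A)\le K^{C_1}\phi,\qquad\omega(A)\le2K^{C_1}h^2\phi^{-\eta}.\tag{A.6}$$
Here $C_1\ge1$ depends on $N$ but not on $K$. We take it large enough that each use of Lemma A.2 involves a ratio at most $K^{C_1}$. The smallness condition in that lemma then holds for small $h$, provided $K^{C_1}\le h^{-\eta}$.

Put $n=(N+m)^m+2$ and $K_i=h^{-\gamma M^i}$ for $1\le i\le n$. The constant $M\ge2$ will be chosen large, depending only on $N$, $m$, $\eta$ and $C_1$. Then $\gamma>0$ is chosen so that $K_n^{C_1}\le h^{-\eta}$.

If the $K_n$-cluster has at least $N$ vertices, (A.6) gives a set $A$ of $N$ vertices with $\omega(A)\le2h^{2-m\eta}$. By (A.2), this proves the theorem.

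Suppose instead that it has fewer than $N$ vertices. Its vertex set has at most $(N+m)^m$ determinants. So for some $i<n$, none of them lies in $[\phi/K_{i+1},\phi/K_i)$. Put $K=K_i$, let $Z_0$ be the $K$-cluster, and let $A$ be its vertex set.

Every determinant of $A$ is now either *large*, meaning at least $\phi/K$, or *small*, meaning less than $\phi/K^M$. Call $\tau\subset A$ large or small according to the value of $\Phi(\tau)$. By the definition of a cluster,
$$\text{every large ridge of }\partial Z_0\text{ belongs to }\partial Z.\tag{A.7}$$

**Making the small determinants vanish.** Express the vectors of $A$ in a basis that attains $\Phi(A)$. Their coordinates lie in $[-1,1]$. In these coordinates, large determinants are at least $K^{-C_1-1}$ and small ones are at most $K^{-M}$. The original first coordinate becomes a linear form $\chi$ with coefficients 0 or 1. It equals 1 on each $\hat v$ and 0 on each $f_i$.

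We use Łojasiewicz's inequality [4, Section 2.6]: if $F$ is continuous and semialgebraic on a compact semialgebraic set, and has a zero there, then the distance to its zero set is at most $C|F|^\kappa$ for some $\kappa>0$.

Apply this to tuples of vectors in $[-1,1]^m$ with the stated values of $\chi$, taking $F$ to be the sum of the determinants designated as small. Given $N$ and $m$, only finitely many such problems arise, so $C$ and $\kappa$ can be chosen uniformly. If $F$ had no zero it would be bounded away from 0, which is impossible for small $h$.

We can therefore move each vector by at most $CK^{-\kappa M}$, preserving $\chi$, so that all small determinants vanish. Choose $M$ with
$$\kappa M\ge C_1+2,\qquad\eta M\ge C_1.$$
For small $h$, the large determinants remain at least $\frac12K^{-C_1-1}$.

Let $V$ be the span of the perturbed $f_i$, and let $p(v)$ be the perturbed $\hat v$ modulo $V$. These points lie in the hyperplane $\chi=1$ of $\mathbb R^m/V$, which has dimension at most $m-1$. Moreover,
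$$p(\tau)\text{ spans this hyperplane if and only if }\tau\text{ is large}.\tag{A.8}$$

For convex weights $t=(t_v)_{v\in A}$, write $p(t)=\sum t_vp(v)$ and $x(t)=\sum t_vv$. We claim that, uniformly as $h\to0$,
$$p(t)=p(t')\quad\Longrightarrow\quad|x(t)-x(t')|=o(1).\tag{A.9}$$
Indeed, the combination of the perturbed $\hat v$ with coefficients $t_v-t_v'$ is a bounded element of $V$. Choose a basis of $V$ from the perturbed $f_i$, and extend it to a basis of $\mathbb R^m$ using other perturbed vectors. Its determinant is nonzero, so it is one of the large ones. By Cramer's rule, our element is a combination of the perturbed $f_i$ with coefficients $O(K^{C_1+1})$.

Undo the perturbation and return to the original coordinates, in which the basis vectors have bounded length. We obtain
$$|\pi\{x(t)-x(t')\}|\le CK^{C_1+1}(h+K^{-\kappa M})\le C(h^{1-2\eta}+K_1^{-1}).$$
Together with (A.1), (A.4) and (A.6), this proves (A.9).

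**The exchange.** Put $r'=r(\phi/K^M)\in[r_0/2,r_0]$, and define the compact convex set
$$E=\{p(t):\ |x(t)-x_0|\le r'\}.$$
Small ridges of $\partial Z_0$ are inessential, by (A.8). By (A.7) and property 2, a large ridge of $\partial Z_0$ is at distance at least
$$r(\phi/K)\ge r'+r_0\gamma/(2m)$$
from $x_0$. By (A.9) its image misses $E$, so it too is inessential.

Lemma A.3 now gives an inessential chain $Z_1$ with $\partial Z_1=\partial Z_0$. Write $Z_1=Z_{\rm far}+Z_{\rm near}$, where $Z_{\rm far}$ contains the simplices at distance greater than $r'$ from $x_0$. The image of a simplex in $Z_{\rm near}$ meets $E$, so that simplex is small. Replace $Z$ by
$$Z'=Z+Z_0+Z_{\rm near}.$$

We check the three properties.

1. A simplex $\sigma\in Z_{\rm near}$ meets $U_0$. Since $\Phi(\sigma)<\phi/K^M$ and $\eta M\ge C_1$, (A.6) gives $\omega(\sigma)\le\omega(A)\le2h^2\Phi(\sigma)^{-\eta}$.
2. We have $\partial Z'=\partial Z+\partial Z_{\rm far}$. A ridge $\rho\in\partial Z'\setminus\partial Z$ is therefore at distance greater than $r'$. It also lies in $\partial Z_0$ or in $\partial Z_{\rm near}$, and so is small, by (A.7). Hence $r(\Phi(\rho))\le r'$.
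3. The chains $Z$ and $Z'$ differ by the cycle $Z_0+Z_1$ and by $Z_{\rm far}$. An $m$-cycle covers almost every point of $\mathbb R^m$ an even number of times, and $Z_{\rm far}$ misses the ball in question.

The exchange removes $\sigma_0$ and introduces only simplices with $\Phi<\phi$. There are finitely many simplices on the given vertices, so only finitely many exchanges can occur. By property 3 the chain is never empty. At some stage, therefore, the $K_n$-cluster has at least $N$ vertices. ∎

### A.4. Proof of Theorem 4.3

Let $U'$ be a small open ball about $x_0$, of radius $r$. Suppose a surface has error less than $c\nu^{-2/(d+1)}$, and keep the faces whose projections meet $U'$. By (A.3) they lie within $h^2$ of $\mathcal F$, where $\mu=\nu h^{m+2}$ is a constant that can be made small by choice of $c$. Constants below do not depend on $\mu$. We identify faces and vertices with their projections.

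If $\mathcal F$ contains no segment through $(x_0,g(x_0))$, compactness shows that $g$ is bounded away from affine functions on all segments of some fixed length that start in $U'$. By Lemma A.1, the faces then have diameter $O(h^{1/C})$. So in either case we may assume that diameters are at most $1/\log\nu$.

**A map to $\mathbb R^{m-1}$.** Suppose first that $H_{x_0}$ is indefinite. After a linear change of coordinates, made before choosing $U'$, we may take $\pm H_x$ to be close to $\operatorname{diag}(1,\dots,1,-1)$ on all the retained faces. Let $\pi$ again delete the last coordinate.

Orient each edge $vw$ so that its vector $e_{vw}$ has nonnegative last coordinate. Let $\Sigma$ be the abstract simplicial complex formed by the faces, with barycentric coordinates $t_v$. Define continuous maps on $\Sigma$ by
$$a(t)=\sum_{vw}t_vt_w\,e_{vw},\qquad b(t)=\pi a(t).$$
Call $v$ *heavy* at $t$ if $t_v\ge1/(m+1)$.

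We claim that, if $v$ and $w$ are heavy at $t$ and $|b(t)-\beta|\le h^2$, then
$$w-v\in\Pi(v,\beta),\qquad\operatorname{vol}\Pi(v,\beta)\le Ch^m,\tag{A.10}$$
for a set $\Pi(v,\beta)$ that does not depend on the surface.

Put $y=w-v$, $a=a(t)$ and $H=H_v$. If $\sigma$ is a face containing $t$, both $y$ and $a$ lie in $[\sigma]-[\sigma]$. By (A.1), all their $H$-products are $O(h^2)$. The orientation of the edges gives $|y_m|\le(m+1)^2a_m$. So for some bounded $\theta$, the vector $y-\theta a$ has last coordinate zero. As $H$ is definite on such vectors,
$$|\pi y-\theta\beta|\le Ch.\tag{A.11}$$
Since $H(y,y)=O(h^2)$, it follows that $|y|\le C(|\beta|+h)$. If $|\beta|\le h$, we may take $\Pi$ to be a ball of radius $Ch$.

Suppose $|\beta|>h$. The quadratic $s\mapsto H((\beta,s),(\beta,s))$ has roots $s_+>0>s_-$, both of modulus comparable to $|\beta|$. Its value at $a_m\ge0$ is $O(h^2)$. With $u=(\beta,s_+)$, we deduce that $|a-u|\le Ch^2/|\beta|$, and hence
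$$|H(y,u)|\le Ch^2.\tag{A.12}$$
Now $|H(e_m,u)|$ is comparable to $|\beta|$. Given $\pi y$, condition (A.12) thus confines $y_m$ to an interval of length $Ch^2/|\beta|$. Condition (A.11) confines $\pi y$ to a set of volume $C|\beta|h^{m-2}$. This proves (A.10).

If $H_{x_0}$ is definite, all edges have length $O(h)$, and (A.10) holds with $b\equiv0$.

**No long chains.** Cover the unit ball of $\mathbb R^{m-1}$ by $O(h^{-2(m-1)})$ closed sets $Q$ of diameter at most $h^2$, with no point in more than $m$ of them. Barycentric stars in a fine grid triangulation will do. Choose $\beta_Q\in Q$, and put $L=\lceil(r/10)\log\nu\rceil$.

The data within $h^2$ of $\mathcal F$ project to a Poisson process of intensity at most $C\mu h^{-m}$. Consider sequences $v_0,\dots,v_L$ of distinct points of this process near $U'$ such that, for some $Q$,
$$v_{i+1}-v_i\in\Pi(v_i,\beta_Q)\qquad(0\le i<L).$$
By the Mecke formula their expected number is at most $Ch^{-3m}(C\mu)^L$. This tends to 0 if $\mu$ is small. We may therefore assume that there are no such sequences.

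**A covering argument.** We finish as in the proof of Lebesgue's covering theorem. The closed sets
$$F(Q,v)=\{t\in\Sigma:\ b(t)\in Q,\ v\text{ is heavy at }t\}$$
cover $\Sigma$. For each fixed $Q$, merge those that are linked by a sequence of nonempty intersections. No point of $\Sigma$ lies in more than $m$ merged sets. By (A.10) and the absence of long chains, the projection of each merged set has diameter at most $(L+2)/\log\nu<r/4$.

Enlarge the merged sets slightly to open sets with the same pattern of intersections. Take a subordinate partition of unity $(\psi_i)$, and a point $x_i$ in the projection of each set. The map $t\mapsto\sum\psi_i(t)x_i$ is within $r/2$ of the projection $\Sigma\to\mathbb R^m$. Its image lies in finitely many simplices of dimension at most $m-1$.

The boundary of the surface projects outside $U'$. During the linear homotopy between the two maps, it therefore stays away from a neighbourhood of $x_0$. So the maps have the same degree modulo 2 there. That degree is 1 for the projection, by the definition of a data surface, and 0 for a map whose image has measure zero. This contradiction proves the theorem. ∎
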